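# Sign-Constrained Support Vector Machines Learn Every VC Class Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract:** Restricting the signs of the weights is a simple way to give prior knowledge to a support vector machine (SVM). This paper determines how far such a restriction can improve generalization. The standard SVM fails on some easily learnable classes, whatever feature map it is given. We prove that sign constraints remove this limitation. For every class of VC dimension $d$ on a countable domain, there is a bounded feature map on which the hard-margin SVM with non-negative weights has error $O((d+\ln(1/\delta))/n)$, the minimax rate over all learning algorithms. For a finite class $\mathcal H$, a random feature map with $|\mathcal H|^4+1$ coordinates suffices. The proofs rest on an exact solution of the learning problem. On suitable features, the sign-constrained SVM outputs the Bayesian posterior mean, and on a finite domain it can reproduce any consistent rule that depends only on the set of examples, whenever both labels occur. We also obtain the optimal rate under label noise, and show that a number of sign constraints linear in $|\mathcal H|$ can be necessary.

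## 1 Introduction

The SVM reduces classification to one convex quadratic program, and leaves the choice of features to the user. A user who designs a feature often knows in which direction it should influence the prediction. Tajima et al. [1] encoded this knowledge as constraints on the signs of the weights. They gave two training algorithms whose iterations cost no more than in the unconstrained case, and they observed better accuracy on protein function prediction. Their motivation was generalization, but their theorems concern optimization. How much generalization sign constraints can buy was left open.

The usual theory suggests that they buy little. The maximum of $\langle w,v\rangle$ over non-negative $w$ in the unit ball is $\|\max(0,v)\|$. For a symmetric random vector $v$, its expectation is at least $\frac12\mathbb E\|v\|$. Sign constraints therefore reduce the Rademacher complexity of a norm ball by a factor of at most two. The unconstrained SVM, in turn, has a severe limitation: some classes of $N$ concepts, learnable from $O(\log N)$ examples, require $\Omega(N)$ examples with every kernel [10, 11, 12].

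In this paper, we show that the sign-constrained SVM has no such limitation. **For every VC class on a countable domain, there is a feature map on which the sign-constrained SVM is an optimal PAC learner** (Theorem 6.2). The map depends only on the class. The bound has no extra logarithmic factor, and it holds for every distribution, sample size and confidence level. The algorithm itself is unchanged.

The starting point is an exact formula. Add a positive offset to each function in a dictionary, and include one small negative constant feature. The weights found by the SVM are then, up to a fixed scaling, the posterior probabilities of the dictionary elements (Theorem 5.1). Without sign constraints, the SVM on the same features sees only the first two moments of the prior.

To reach the optimal rate, we split the domain into four random folds. We then design a dictionary whose posterior factorizes into four posteriors, each ignoring one fold. For a finite class, this gives an optimal learner that is one quadratic program of size polynomial in $n$ and $|\mathcal H|$ (Theorem 6.1). A second construction, with varying offsets, removes the randomness and handles infinite classes.

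Section 2 reviews earlier results, and Section 3 fixes the learning problem. Section 4 introduces the feature maps and solves the problem on them, and Section 5 draws two consequences. Section 6 contains the main theorems. Sections 7 and 8 treat noisy labels and the lower bound, and Section 9 concludes. The longer proofs are collected in Section 10.

## 2 Related Work

Algorithms for sign-constrained classification were developed in [1, 2]. On the statistical side, Slawski and Hein [3] and Meinshausen [4] showed that non-negative least squares behaves like the lasso on positively correlated designs. Koike and Tanoue [5] extended this to generalized linear models. Foucart and Koslicki [6] used non-negativity to write a squared $\ell_1$ penalty as a least squares term. Our offsets create this self-regularization deliberately. Sabato et al. [7] analyzed non-negative linear classifiers under an explicit $\ell_1$ bound. The exactness of our solutions is an instance of a phenomenon found by Mangasarian and Meyer [8]: a small quadratic perturbation of a linear program selects one of its optimal solutions.

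Ben-David, Eiron and Simon [9] showed that most VC classes have no embedding with small dimension or large margin. Lower bounds for kernel algorithms themselves appear in [10, 11, 12]. Warmuth and Vishwanathan [10] showed that the exponentiated gradient algorithm, whose weights are non-negative and sum to one, escapes these bounds. Kamath, Montasser and Srebro [12] remark that a finite class can be learned by $\ell_1$ regularization with one feature per concept. These approaches replace the Euclidean regularizer or add a normalization constraint. Their guarantees are those of empirical risk minimization, which in general loses a logarithmic factor in the noiseless case. Bayes point machines [13] approximate the Bayes vote by one linear classifier, whereas Theorem 5.1 is an identity. Theorem 5.2 is in the spirit of the result of Abbe and Sandon [14] that gradient descent on a suitable neural network emulates other learners.

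The noiseless minimax error is $\Theta((d+\ln(1/\delta))/n)$. The lower bound is from [15]. The upper bound is due to Hanneke [17], who built on Simon [16]. This learner and its successors [18, 19, 20, 21] aggregate several runs of a base algorithm on subsamples. The hard-margin SVM is known to be optimal for halfspaces [22] and for large-margin halfspaces [23], while for some classes no proper learner is optimal [22]. To our knowledge, no single convex regularized risk minimizer was previously known to be optimal for general VC classes.

Our error analysis borrows three ideas. Pairwise overlaps of error regions come from [16]. The analysis of their moments by level sets and a chain rule comes from [20] and from Rawal and Zhivotovskiy [21]. Moments of the error are also bounded by counting deleted sets in [23]. Those results do not apply directly, because our folds partition the domain and our four training sets are dependent, so we give a full proof.

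## 3 Sign-Constrained SVM

The domain $\mathcal X$ is countable, and we identify it with $\{1,2,\dots\}$ or an initial segment. We write $[m]:=\{1,\dots,m\}$ and use $C$ for absolute constants. A feature map is a function $\phi:\mathcal X\to\ell^2(I)$ with $I$ countable. A weight vector $w$ has the *score* $f_w(x):=\langle w,\phi(x)\rangle$.

Given examples $(x_i,y_i)\in\mathcal X\times\{\pm1\}$ for $i\in[n]$, and $\lambda>0$, the problem of [1] is
$$
\min_{w\ge0}\;P(w),\qquad P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max(0,1-y_if_w(x_i)).\tag{1}
$$
Its hard-margin form is
$$
\min_{w\ge0}\;\|w\|^2\quad\text{subject to}\quad y_if_w(x_i)\ge1\ \text{ for all } i\in[n].\tag{2}
$$
Each problem has a unique solution, provided that (2) is feasible. All coordinates are constrained, except in Section 8.

A *labeled set* is a finite non-empty set of examples in which no input carries both labels. It is *mixed* if both labels occur in it. A function $g$ *interpolates* a labeled set $S$ if $g(x)=y$ for all $(x,y)\in S$. Problem (2) depends only on the set of distinct training examples.

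Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d$, with $1\le d<\infty$. In the noiseless setting, the inputs are drawn independently from a distribution $Q$ and labeled by a target $h_\star\in\mathcal H$. The error of a score is $\operatorname{err}(f):=Q\{x:h_\star(x)f(x)\le0\}$. Our goal is the bound
$$
\Pr\left[\operatorname{err}(f_w)\le C\,\frac{d+\ln(1/\delta)}{n}\right]\ge1-\delta
\quad\text{for all } Q,\ h_\star\in\mathcal H,\ \delta\in(0,1).\tag{3}
$$

## 4 Feature Maps and Dual Solution

The solution of (1) is the positive part of a combination of the training vectors [1]. We use this fact in the form of a certificate.

**Lemma 1.** *Let $\beta_1,\dots,\beta_n\ge0$, $v:=\sum_i\beta_iy_i\phi(x_i)$ and $w:=\max(0,v)$. Suppose that $y_if_w(x_i)\ge1$ for all $i$, with equality whenever $\beta_i>0$. Then $w$ solves (2), and it solves (1) for every $\lambda\le1/(n\|w\|^2)$.*

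The proof is in Subsection 10.1.

**Dictionary Features:** A *dictionary* $\mathcal G$ is a countable indexed family of functions $g:\mathcal X\to[-1,1]$. It comes with a prior $\mu$, where $\mu_g>0$ and $\sum_g\mu_g=1$, and with *offsets* $c_g\in[2,3]$. Each element gives the positive feature
$$
\phi_g(x):=\sqrt{\mu_g}\,(c_g+g(x)).
$$

**Threshold Features:** We complete the feature map in one of two ways.

- The *constant threshold* is the single feature $\phi_0(x):=-\eta$, where $\eta>0$.
- The *step thresholds* are defined by numbers $\zeta_1\le1/64$ and $0<\zeta_{k+1}\le\zeta_k/2$. For each $k\ge1$, put $\eta_k:=\sqrt{\zeta_k-\zeta_{k+1}}$. The $k$-th feature equals $-\eta_k$ for $x\le k$ and $3\eta_k$ for $x>k$.

With step thresholds, $\sum_{k\ge m}\eta_k^2=\zeta_m$ and $\|\phi(x)\|\le5$.

Since no weight is negative, the offsets cannot cancel each other. One negative example therefore forces the threshold weight to grow with the total mass placed on the dictionary, and a small threshold feature makes that weight expensive. The SVM first minimizes the total mass, and then spreads it in proportion to the prior.

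To make this exact, define for a labeled set $S$ and a non-empty $V\subseteq\mathcal G$
$$
\Lambda_S(g):=c_g+\frac1{2|S|}\sum_{(x,y)\in S}(1-yg(x)),\qquad
\bar g_V:=\frac1{\mu(V)}\sum_{g\in V}\mu_g\,g .
$$

**Lemma 2.** *Let $S$ be a mixed labeled set. Suppose that all elements of a non-empty $V\subseteq\mathcal G$ interpolate $S$ and have the same offset $c$. Suppose also that $\Lambda_S(g)\ge c+\Delta$ for all $g\notin V$, where $\Delta>0$.*

*(a) Use the constant threshold, with $\eta^2\le2\Delta\mu(V)$. The solution of (2) on $S$ satisfies the conditions of Lemma 1, with $f_w=\bar g_V$ and $\|w\|^2=c^2/\eta^2+1/\mu(V)$.*

*(b) Use the step thresholds. Suppose that the largest input $m$ of $S$ has label $-1$ and that $\zeta_m\le2\Delta\mu(V)$. Train (2) on $S$ together with any positive examples whose inputs exceed $m$. Then $f_w(x)=\bar g_V(x)$ for $x\le m$, and $f_w(x)\ge1$ for $x>m$.*

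The next lemma covers the degenerate training sets.

**Lemma 3.** *(a) Use the constant threshold. If all training labels equal $y$, the solutions of (1) and (2) satisfy $yf_w>0$ everywhere.*

*(b) Use the step thresholds. Let $m$ be the largest training input with label $-1$, and let $m:=0$ if there is none. If all positive training inputs exceed $m$, then (2) is feasible, and its score is negative for $x\le m$ and positive for $x>m$.*

These two lemmas are proved in Subsections 10.2 and 10.3.

## 5 Rules Realized by the SVM

### 5.1 Posterior Mean

**Theorem 5.1.** *Let $0<\gamma\le1$, and let the dictionary take values in $\{\pm1\}\cup[-1+\gamma,1-\gamma]$. Use the offsets $c_g=2$ and the constant threshold. Suppose that both labels occur among the $n$ examples, and let $V$ be the set of dictionary elements that interpolate them. If $\mu(V)\ge n\eta^2/\gamma$, then the solution of (2), and of (1) for every $\lambda\le\eta^2/(5n)$, satisfies*
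$$
f_w(x)=\mathbb E_{g\sim\mu}\left[\,g(x)\mid g(x_i)=y_i\text{ for all }i\,\right]\qquad\text{for all }x\in\mathcal X .
$$

*Proof.* Every $g\notin V$ has $1-y_ig(x_i)\ge\gamma$ for some $i$. Hence Lemma 2(a) applies with $\Delta=\gamma/(2n)$. It gives $\|w\|^2\le5/\eta^2$, so Lemma 1 covers (1). ∎

For example, take the uniform prior on the $2^{p+1}$ parities and negated parities on $\{0,1\}^p$, and let $\eta^2=2^{-p-1}/n$. The kernel is $4+\eta^2+\mathbf 1[x=x']$, so the standard SVM gives the same score to all unseen inputs. The sign-constrained SVM recovers a non-constant target exactly as soon as the training inputs affinely span $\mathbb F_2^p$.

### 5.2 Arbitrary Rules

**Theorem 5.2.** *Let $0<\gamma\le1$. For every labeled set $S$, let $A_S$ be any function that interpolates $S$ and satisfies $|A_S(x)|\le1-\gamma$ at all other inputs.*

*(a) If $\mathcal X$ is finite, there is a feature map on which (2) has score $A_S$ for every mixed $S$.*

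*(b) For any countable $\mathcal X$, there is a feature map with step thresholds and the following property. Let $m$ be the largest input labeled $-1$ in $S$, and let $S'$ be the part of $S$ with inputs in $[m]$. If $S'$ is mixed, the score of (2) on $S$ equals $A_{S'}$ on $[m]$ and is at least $1$ elsewhere.*

The proof is in Subsection 10.4. Consider a finite domain and mixed training sets. Part (a) shows that a classification rule is a hard-margin sign-constrained SVM if and only if it fits the training data and ignores the order and multiplicity of the examples.

## 6 Optimal Learning

Hanneke's learner and majority-of-three divide the sample according to the positions of the examples. Problem (2) cannot see these positions, so we divide the domain instead.

### 6.1 Four-Fold Dictionary

Choose a countable subclass of $\mathcal H$ with the same restrictions to finite sets as $\mathcal H$, and a prior $\pi$ that is positive on this subclass. If $\mathcal H$ is finite, let $\pi$ be uniform on $\mathcal H$. For a finite, possibly empty, set $R$ of examples labeled by a concept of $\mathcal H$, put
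$$
b_R(x):=\mathbb E_{h\sim\pi}[\,h(x)\mid h\text{ agrees with }R\,].
$$

Assign to every $x\in\mathcal X$ an independent uniform fold $r(x)\in[4]$. The dictionary is indexed by quadruples of concepts and has the prior $\pi^{\otimes4}$:
$$
g_{h_1,h_2,h_3,h_4}(x):=\frac13\sum_{j\ne r(x)}h_j(x).\tag{4}
$$
This function equals $y\in\{\pm1\}$ at $x$ exactly when $h_j(x)=y$ for all three $j\ne r(x)$. Let $S^{(j)}$ consist of the examples of $S$ outside fold $j$. A quadruple interpolates $S$ exactly when each $h_j$ agrees with $S^{(j)}$. The posterior is therefore a product, and its mean is
$$
F_{r,S}(x):=\frac13\sum_{j\ne r(x)}b_{S^{(j)}}(x).\tag{5}
$$

### 6.2 Error Analysis

Fix $Q$ and $h_\star$, and identify a set of inputs with the corresponding set of examples. Define
$$
M(R):=\{x:h_\star(x)b_R(x)\le3/4\},\qquad
Z_{ij}(S):=\big(M(S^{(i)})\cap M(S^{(j)})\big)\setminus S\quad(1\le i<j\le4).
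$$
Thus $M(R)$ is the set on which the posterior given $R$ errs with probability at least $1/8$.

If $x\in S$, then $F_{r,S}(x)=h_\star(x)$. If $x$ lies neither in $S$ nor in any $Z_{ij}(S)$, then at least two of the three terms in (5) satisfy $h_\star(x)b_{S^{(j)}}(x)>3/4$. Hence
$$
h_\star(x)F_{r,S}(x)\ge\frac16\qquad\text{for all }x\notin\bigcup_{i<j}Z_{ij}(S).\tag{6}
$$

Consider any map $Z$, possibly depending on $r$, that sends each finite $S\subseteq\mathcal X$ to a subset of $\mathcal X\setminus S$. For $K\ge1$, call $Z$ *$K$-light* if, for all finite $U\subseteq\mathcal X$ and all $k\ge1$,
$$
\mathbb E_r\,\#\{T\subseteq U:\ |T|=k,\ T\subseteq Z(U\setminus T)\}\le\big(K(1+d/k)\big)^k .
$$

**Lemma 4.** *Let $Z$ be $K$-light, and let $S$ be the set of values of $n$ independent draws from $Q$, independent of $r$. For every integer $q\ge1$,*
$$
\big(\mathbb E\,[Q(Z(S))^q]\big)^{1/q}\le2K(d+q)/n .
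$$

**Lemma 5.** *Each $Z_{ij}$ is $K$-light for an absolute constant $K$.*

The proofs are in Subsections 10.5 and 10.6.

### 6.3 Main Results

**Theorem 6.1.** *Let $\mathcal H$ be finite. Use the dictionary (4), the offsets $2$, and the constant threshold with $\eta^2=1/(2n|\mathcal H|^4)$, which gives $|\mathcal H|^4+1$ features. The solution of (2), and of (1) for every $\lambda\le1/(10n^2|\mathcal H|^4)$, satisfies (3). The probability is over the folds and the sample.*

*Proof.* The dictionary takes the values $\pm1$ and $\pm1/3$. The quadruple $(h_\star,h_\star,h_\star,h_\star)$ interpolates the sample and has prior mass $|\mathcal H|^{-4}$. On a mixed sample, Theorem 5.1 with $\gamma=2/3$ therefore gives $f_w=F_{r,S}$.

Let $Z_0(S)$ be the set of inputs whose label does not occur in $S$. By (6) and Lemma 3(a), every misclassified input lies in $Z_0(S)$ or in some $Z_{ij}(S)$. The map $Z_0$ is $3$-light, since $T\subseteq Z_0(U\setminus T)$ forces $T$ to be a union of label classes of $U$.

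By Lemmas 4 and 5 and Minkowski's inequality, $\operatorname{err}(f_w)$ has $L^q$ norm at most $C(d+q)/n$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-q}$. Take $q=\lceil\ln(1/\delta)\rceil$. ∎

**Size of the Problem:** These feature vectors have norm at most $4$, and $1/\lambda$ can be polynomial in $n$ and $|\mathcal H|$. Hence the cost per iteration and the iteration bound of the Frank-Wolfe algorithm of [1] are polynomial in $n$, $|\mathcal H|$ and the inverse accuracy.

Averaging (5) over the folds gives a deterministic rule that depends only on the set of examples. Applying Theorem 5.2 to this rule yields the general statement.

**Theorem 6.2.** *Let $\mathcal H$ be any class of VC dimension $1\le d<\infty$ on a countable domain. There is a deterministic feature map $\phi:\mathcal X\to\ell^2$ with $\|\phi(x)\|\le5$, depending only on $\mathcal H$, such that (2) is feasible on every labeled set and its solution satisfies (3) for every $n$.*

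The proof is in Subsection 10.7.

## 7 Noisy Labels

In this section the domain is arbitrary, and the examples are drawn independently from any distribution on $\mathcal X\times\{\pm1\}$. Let $L(f):=\mathbb E\max(0,1-yf(x))$, and let $\operatorname{clip}f$ be $f$ truncated to $[-1,1]$. With independent uniform signs $\sigma_i$, put
$$
\mathfrak R_n:=\mathbb E\max_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sigma_ig(x_i)\Big| .
$$

**Theorem 7.1.** *Use a finite dictionary, the uniform prior, the offsets $2$, and the constant threshold with $\eta^2\le1/|\mathcal G|$. Let $B\ge1$, $\varepsilon\ge\mathfrak R_n+\sqrt{\ln(2/\delta)/n}$ and $\lambda=\eta^2\varepsilon/B$. With probability at least $1-\delta$, the solution of (1) satisfies*
$$
L(\operatorname{clip}f_w)\le\min_{a\ge0,\ \|a\|_1\le B}L\Big(\sum_ga_gg\Big)+CB\varepsilon .
$$

The proof is in Subsection 10.8.

**Finite Classes:** Take $\mathcal G=\mathcal H$ and $B=1$, so that $\mathfrak R_n\le C\sqrt{d/n}$ [24]. Predict $+1$ with probability $(1+\operatorname{clip}f_w(x))/2$. This classifier has error $L(\operatorname{clip}f_w)/2$, while a concept $h$ has error $L(h)/2$. With $|\mathcal H|+1$ features, the excess error over the best concept is thus $O(\sqrt{(d+\ln(1/\delta))/n})$, which is the agnostic minimax rate.

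**Sparse Linear Classifiers:** For $x\in[-1,1]^p$, let $\mathcal G$ consist of the coordinates and their negatives, and let $\eta^2=1/(2p)$. Up to a common scale, the features are $2+x_j$, $2-x_j$ and $-1$. On these $2p+1$ features, problem (1) competes with every linear predictor of $\ell_1$ norm at most $B$, with excess hinge risk $O(B\sqrt{\ln(2p/\delta)/n})$.

## 8 Number of Sign Constraints

We now impose non-negativity in (1) or (2) on only $\kappa$ coordinates, and allow any number of free coordinates. If (2) is infeasible, its score is taken to be zero.

**Theorem 8.1.** *For every positive multiple $N$ of $128$, there is a class of at most $N$ concepts on $[N]$ with the following property. Take any feature map, possibly random, chosen independently of the target and the sample. If $n+\kappa\le N/128$, then for some target in the class the solution of (1), and likewise of (2), has expected error greater than $1/4$ under the uniform distribution.*

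The proof, in Subsection 10.9, adapts the dimension arguments of [9, 10, 12]. With at most $N/256$ sign constraints, this class requires more than $N/256$ examples. With $N+1$ sign constraints, Theorem 7.1 gives any fixed accuracy from $O(\log N)$ examples.

## 9 Conclusion

We have shown that sign constraints can improve the generalization of the SVM as far as is possible for any algorithm. With suitable features, the sign-constrained SVM computes posterior means exactly and attains the minimax rate for every VC class on a countable domain.

These results concern designed features, and they do not predict the gain on a given data set such as the protein similarities of [1]. The map of Theorem 6.2 has one coordinate for each labeled set, so that theorem is a statistical statement and not an efficient algorithm. Two questions remain open: whether a deterministic map with polynomially many features in $|\mathcal H|$ and $|\mathcal X|$ can achieve (3), and whether the exponent $4$ in Theorem 6.1 can be reduced to $1$.

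## References

[1] K. Tajima, T. Henmi, K. Tsuchida, E. R. R. Zara, T. Kato. Learning sign-constrained support vector machines. arXiv:2101.01473, 2021.

[2] T. Kato, M. Kobayashi, D. Sano. Sign-constrained regularized loss minimization. arXiv:1710.04380, 2017.

[3] M. Slawski, M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Stat.* 7, 2013.

[4] N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Stat.* 7, 2013.

[5] Y. Koike, Y. Tanoue. Oracle inequalities for sign constrained generalized linear models. arXiv:1711.03342, 2017.

[6] S. Foucart, D. Koslicki. Sparse recovery by means of nonnegative least squares. *IEEE Signal Process. Lett.* 21, 2014.

[7] S. Sabato, S. Shalev-Shwartz, N. Srebro, D. Hsu, T. Zhang. Learning sparse low-threshold linear classifiers. *JMLR* 16, 2015.

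[8] O. L. Mangasarian, R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.* 17, 1979.

[9] S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR* 3, 2002.

[10] M. K. Warmuth, S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.

[11] M. Dereziński, M. K. Warmuth. The limits of squared Euclidean distance regularization. *NIPS*, 2014.

[12] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[13] R. Herbrich, T. Graepel, C. Campbell. Bayes point machines. *JMLR* 1, 2001.

[14] E. Abbe, C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

[15] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. Comput.* 82, 1989.

[16] H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

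[17] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.

[18] K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.

[19] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

[20] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? *COLT*, 2024.

[21] D. Rawal, N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[22] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[23] S. Hanneke, A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[24] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

[25] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.

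[26] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

## 10 Derivations and Proofs

### 10.1 Proof for Lemma 1

The assumptions give $\|w\|^2=\langle w,v\rangle=\sum_i\beta_i$. Let $w'\ge0$ have hinge losses $\ell_i$. Since $w\ge v$ and $w'\ge0$,
$$
\langle w,w'\rangle\ge\langle v,w'\rangle\ge\sum_i\beta_i(1-\ell_i).
$$
Together with $\frac12\|w'\|^2\ge\langle w,w'\rangle-\frac12\|w\|^2$, this yields
$$
\tfrac12\|w'\|^2+\sum_i\beta_i\ell_i\ge\tfrac12\|w\|^2 .
$$
If $w'$ is feasible for (2), all $\ell_i$ vanish, so $w$ solves (2). If $\lambda\le1/(n\|w\|^2)$, then $\lambda\beta_i\le1/n$ for all $i$. Multiplying the last display by $\lambda$ gives $P(w')\ge\frac\lambda2\|w\|^2=P(w)$. ∎

### 10.2 Proof for Lemma 2

Put $\zeta:=\eta^2$ in case (a) and $\zeta:=\zeta_m$ in case (b). Let $s:=|S|$ and
$$
\tau:=\frac c\zeta,\qquad B_+:=\frac12\Big((c-1)\tau+\frac1{\mu(V)}\Big)\ge\frac\tau2,\qquad B_-:=B_++\tau .
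$$
We choose multipliers for Lemma 1. Divide $B_+$ equally among the positive examples of $S$. Give $\tau/(2s)$ to every negative example but one, and give the rest of $B_-$ to the remaining one. In case (b), the remaining one is $(m,-1)$. Repeated examples, and the additional positive examples of case (b), receive zero.

Every example of $S$ now has a multiplier $\beta\ge\tau/(2s)$. Moreover,
$$
\sum_S\beta y=-\tau,\qquad\sum_S\beta=c\tau+\frac1{\mu(V)} .
$$
The dictionary coordinates of $v$ therefore satisfy
$$
\frac{v_g}{\sqrt{\mu_g}}=\frac1{\mu(V)}-(c_g-c)\tau-\sum_S\beta\,(1-yg(x)).
$$
For $g\in V$, this equals $1/\mu(V)$. For $g\notin V$, it is at most
$$
\frac1{\mu(V)}-\tau(\Lambda_S(g)-c)\le\frac1{\mu(V)}-\frac{2\Delta}{\zeta}\le0 .
$$
So the dictionary features contribute $c+\bar g_V$ to the score of $w=\max(0,v)$, and $1/\mu(V)$ to $\|w\|^2$.

In case (a), $v_0=\eta\tau$. This coordinate contributes $-\eta^2\tau=-c$ to the score and $c^2/\eta^2$ to $\|w\|^2$. Thus $f_w=\bar g_V$, which interpolates $S$, and Lemma 1 applies.

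In case (b), let $p_k$ be the sum of $\beta y$ over the inputs $x\le k$. The $k$-th step coordinate is
$$
v_k=-\eta_kp_k+3\eta_k(-\tau-p_k)=-\eta_k(3\tau+4p_k).
$$
For $k<m$ we have $p_k\ge-\tau/2$, so $v_k<0$. For $k\ge m$ we have $p_k=-\tau$, so $v_k=\eta_k\tau$. At $x\le m$, the step features contribute $-\tau\zeta_m=-c$. At $x>m$, they contribute
$$
\tau\big(3(\zeta_m-\zeta_x)-\zeta_x\big)\ge\tau\zeta_m=c .
$$
Hence $f_w=\bar g_V$ on $[m]$ and $f_w\ge2c-1\ge1$ elsewhere, and Lemma 1 applies again. ∎

### 10.3 Proof for Lemma 3

(a) Every feature has constant sign, and both signs occur, so (2) is feasible. Setting to zero the weights of the features of sign $-y$ does not decrease any margin or increase the norm. By uniqueness, these weights vanish in both solutions. The solution of (2) is non-zero. So is that of (1), because a small weight on a feature of sign $y$ gives $P(w)<P(0)$. Hence $yf_w>0$ everywhere.

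(b) Suppose that $m\ge1$. Give the multiplier $1/\zeta_m$ to $(m,-1)$ and zero to all other examples. The only non-zero coordinates of $\max(0,v)$ are the step coordinates $w_k=\eta_k/\zeta_m$ for $k\ge m$. The score is $-1$ on $[m]$, and it is $(3\zeta_m-4\zeta_x)/\zeta_m\ge1$ at $x>m$. Lemma 1 applies.

Suppose that $m=0$. The unit vector with $w_g=\sqrt{\mu_g}$ and zero step weights is feasible, so the solution has norm at most $1$. By the Cauchy–Schwarz inequality, its step features contribute a value in $[-1/8,3/8]$ at every input. Its dictionary features therefore contribute at least $5/8$ at a training input. Each $\phi_g$ varies over $\mathcal X$ by a factor of at most $3$, so they contribute at least $5/24>1/8$ everywhere. ∎

### 10.4 Proof for Theorem 5.2

Take the dictionary $\{A_T\}$, indexed by the countably many labeled sets $T$. Use any positive prior and the offsets $c_T:=3-\gamma/(4|T|)$. Fix $S$ and $T\ne S$, and write $s:=|S|$ and $t:=|T|$.

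If $t>s$, then $\Lambda_S(A_T)-c_S\ge c_T-c_S\ge\gamma/(4s(s+1))$.

If $t\le s$, then $S\setminus T$ contains at least $u:=\max(1,s-t)$ examples. Each of them satisfies $1-yA_T(x)\ge\gamma$, whether $x$ is absent from $T$ or has the opposite label there. Hence
$$
\Lambda_S(A_T)-c_S\ge\frac{\gamma u}{2s}-\frac{\gamma(s-t)}{4st}\ge\frac\gamma{4s}.
$$

For mixed $S$, the gap condition of Lemma 2 thus holds with $V=\{A_S\}$ and $\Delta_S:=\gamma/(4s(s+1))$. For (a), there are finitely many $S$, and we take $\eta^2\le\min_S2\Delta_S\mu_S$. For (b), only finitely many labeled sets have all their inputs in $[m]$. We choose $\zeta_1,\zeta_2,\dots$ successively, with $\zeta_m\le2\Delta_S\mu_S$ for each of these sets, and apply Lemma 2(b) to $S'$. ∎

### 10.5 Proof for Lemma 4

Draw $x_1,\dots,x_{n+q}$ independently from $Q$, and let $U$ be the set of their values. Call a $q$-element set $J\subseteq[n+q]$ *bad* if
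$$
\{x_i:i\in J\}\subseteq Z(\{x_i:i\notin J\}).
$$
Each $J$ is bad with probability $\mathbb E[Q(Z(S))^q]$.

If $J$ is bad, then $T:=\{x_i:i\in J\}$ is disjoint from $\{x_i:i\notin J\}$. Thus the latter set is $U\setminus T$, and $J=\{i:x_i\in T\}$ is determined by $T$. Since $(1+d/k)^k$ increases with $k$, the expected number of bad sets is at most
$$
\sum_{k=1}^q\big(K(1+d/k)\big)^k\le\big(2K(d+q)/q\big)^q .
$$
Dividing by $\binom{n+q}q\ge(n/q)^q$ gives the claim. ∎

### 10.6 Proof for Lemma 5

Write $\Phi_d(m):=\sum_{j\le d}\binom mj$. We first bound the overlap of two independent random sets.

**Lemma 6.** *Let $M$ be a random subset of a finite set $U$ such that*
$$
\mathbb E\exp(|M\cap W|/8)\le\Phi_d(|W|)\qquad\text{for all }W\subseteq U.\tag{7}
$$
*If $M'$ is an independent copy of $M$, then $\mathbb E|M\cap M'|^k\le(C(d+k))^k$ for all integers $k\ge1$.*

**Proof for Lemma 6.** Put $D:=d+k$. For a probability vector $\rho$ on $U$, define
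$$
Y_\rho:=\sum_{x\in M}(D\rho(x))^{1/5}.
$$
We begin with a tail bound for $Y_\rho$. For $i\ge0$, the set $W_i:=\{x:D\rho(x)\ge e^{-i}\}$ has at most $De^i$ elements. Therefore
$$
\Phi_d(|W_i|)\le e^{id}(1+e^{-i})^{|W_i|}\le e^{D(i+1)} .
$$
The points of $W_0$ contribute at most $\sum_xD\rho(x)=D$ to $Y_\rho$, so
$$
Y_\rho\le D+\sum_{i\ge1}e^{-(i-1)/5}|M\cap W_i| .
$$
Let $G:=1/(1-e^{-1/5})<6$ and $\omega_i:=e^{-(i-1)/5}/G$. Then $\sum_{i\ge1}\omega_i=1$ and $\sum_{i\ge1}i\omega_i=G$. Hölder's inequality and (7) give
$$
\mathbb E\exp\frac{Y_\rho-D}{8G}\le\prod_{i\ge1}e^{\omega_iD(i+1)}\le e^{7D}.
$$
Consequently,
$$
\Pr[Y_\rho>337D+48t]\le e^{-t}\qquad(t\ge0).\tag{8}
$$

For $\mathbf x\in U^k$, let $p(\mathbf x):=\Pr[\mathbf x\in M^k]$, so that $\mathbb E|M\cap M'|^k=\sum_{\mathbf x}p(\mathbf x)^2$. For an integer $\ell\ge1$, we bound the size of
$$
\Gamma_\ell:=\{\mathbf x:p(\mathbf x)\ge e^{-\ell}\},
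$$
which we may assume non-empty. Consider a uniform element of $\Gamma_\ell$. For each of its possible prefixes $z$ of length $0,\dots,k-1$, let $\rho_z$ be the conditional law of the next coordinate. These laws are deterministic, and
$$
\prod_{i=1}^k\big(D\rho_{\mathbf x_{<i}}(x_i)\big)^{1/5}=\big(D^k/|\Gamma_\ell|\big)^{1/5}\qquad\text{for all }\mathbf x\in\Gamma_\ell.\tag{9}
$$

Call $z$ *good* if $Y_{\rho_z}\le\theta:=400(D+\ell)$. By (8) with $t=\ell+\ln(2k)\le\ell+D$, a given prefix fails to be good with probability at most $e^{-\ell}/(2k)$. Let $\Gamma'$ be the random set of those $\mathbf x\in\Gamma_\ell\cap M^k$ whose $k$ proper prefixes are all good. Each $\mathbf x\in\Gamma_\ell$ belongs to $\Gamma'$ with probability at least $e^{-\ell}/2$.

For every outcome of $M$, the sum of the left side of (9) over $\Gamma'$ is at most $\theta^k$. Indeed, summing the last factor over $x_k\in M$ with a good prefix fixed gives at most $\theta$, and we repeat this for $x_{k-1},\dots,x_1$. Taking expectations,
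$$
\tfrac12e^{-\ell}\,|\Gamma_\ell|\,\big(D^k/|\Gamma_\ell|\big)^{1/5}\le\theta^k .
$$
Using $D\ge k$ and $1+u\le5e^{u/5}$, we obtain
$$
\big(|\Gamma_\ell|/D^k\big)^{4/5}\le2e^\ell\,400^k(1+\ell/k)^k\le4000^ke^{6\ell/5}.
$$
Thus $|\Gamma_\ell|\le(4000^{5/4}D)^ke^{3\ell/2}$, and
$$
\sum_{\mathbf x}p(\mathbf x)^2\le\sum_{\ell\ge1}|\Gamma_\ell|\,e^{-2(\ell-1)}\le12\,(4000^{5/4}D)^k .
$$
This proves Lemma 6. ∎

We return to Lemma 5 and fix a finite set $U$.

**Verification of (7):** Let $W\subseteq U$. Let $R\subseteq U$ be random and contain each point of $W$ independently with probability $3/4$. A concept drawn from the posterior given $R$ disagrees with $h_\star$, on average, on at least $|M(R)\cap W|/8$ points of $W$. Hence some concept has a disagreement set $A\subseteq W$ of at least this size, with $A\cap R=\emptyset$. By Sauer's lemma [25], $\mathcal H$ has at most $\Phi_d(|W|)$ different disagreement sets on $W$. Summing over them,
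$$
\mathbb E\exp(|M(R)\cap W|/8)\le\sum_Ae^{|A|}4^{-|A|}\le\Phi_d(|W|).\tag{10}
$$

**Change of Correlation:** Fix $T\subseteq U$ with $|T|=k$, and put $S:=U\setminus T$. For $R\subseteq S$, let $\chi(R):=\mathbf 1[T\subseteq M(R)]$. Then
$$
\Pr[T\subseteq Z_{ij}(S)]=\mathbb E\,\chi(S^{(i)})\chi(S^{(j)}).
$$
The pairs $(\mathbf 1[x\in S^{(i)}],\mathbf 1[x\in S^{(j)}])$ are independent over $x\in S$. Both entries have mean $3/4$, and their correlation is $(1/2-9/16)/(3/16)=-1/3$. Let $\hat\chi(A)$, for $A\subseteq S$, be the coefficients of $\chi$ in the orthonormal basis
$$
R\mapsto\prod_{x\in A}\frac{\mathbf 1[x\in R]-3/4}{\sqrt{3/16}} .
$$
Then
$$
\mathbb E\,\chi(S^{(i)})\chi(S^{(j)})=\sum_A(-1/3)^{|A|}\hat\chi(A)^2\le\sum_A(1/3)^{|A|}\hat\chi(A)^2 .\tag{11}
$$

We realize the correlation $+1/3$ by a construction that does not depend on $T$. Let $J$ and $R$ be independent random subsets of $U$, containing each point independently with probabilities $1/3$ and $3/4$. Let $R'$ agree with $R$ on $J$, and be drawn afresh with probability $3/4$ outside $J$. The right side of (11) equals $\mathbb E\,\chi(R\setminus T)\chi(R'\setminus T)$.

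The event that $T$ is disjoint from $J\cup R\cup R'$ has probability $(\frac23\cdot\frac14\cdot\frac14)^k=24^{-k}$, and it is independent of $(R\setminus T,R'\setminus T)$. On this event, $R\setminus T=R$ and $R'\setminus T=R'$. Therefore
$$
\Pr[T\subseteq Z_{ij}(U\setminus T)]\le24^k\Pr[T\subseteq O],\qquad O:=M(R)\cap M(R')\cap(U\setminus J).
$$

**Summation over $T$:** Condition on $J$ and on $R\cap J$. The sets $M(R)\cap(U\setminus J)$ and $M(R')\cap(U\setminus J)$ are then independent and identically distributed. By (10), they satisfy (7) on the ground set $U\setminus J$. Lemma 6 and $k!\ge(k/e)^k$ give
$$
\sum_{|T|=k}\Pr[T\subseteq Z_{ij}(U\setminus T)]\le24^k\,\frac{\mathbb E|O|^k}{k!}\le\big(24eC(1+d/k)\big)^k .
$$
∎

### 10.7 Proof for Theorem 6.2

Let $A_S$ interpolate $S$. At all other inputs, put $A_S(x):=\frac12\mathbb E_rF_{r,S}(x)$ if some concept of $\mathcal H$ agrees with $S$, and $A_S(x):=0$ otherwise. Take the feature map of Theorem 5.2(b) with $\gamma=1/2$. That theorem and Lemma 3(b) show that (2) is feasible on every labeled set.

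Fix $Q$ and $h_\star$. Let $m(S)$ be the largest input of $S$ with label $-1$, or $0$ if there is none, and let $S':=S\cap[m(S)]$. Define
$$
Z_1(S):=\{x>m(S):h_\star(x)=-1\},\qquad Z^\flat(S):=Z(S')\cap[m(S)],
$$
where $Z$ is any of the maps $Z_0$ and $Z_{ij}$.

The map $Z_1$ is $1$-light, because $T\subseteq Z_1(U\setminus T)$ forces $T$ to consist of the $|T|$ largest negatively labeled inputs of $U$. Also, $Z^\flat$ is $K$-light whenever $Z$ is. To see this, suppose that $T\subseteq Z^\flat(U\setminus T)$. Then $T\subseteq[m(U\setminus T)]$, so $m(U\setminus T)=m(U)$. Hence $T\subseteq U'$ and $T\subseteq Z(U'\setminus T)$ for the fixed set $U':=U\cap[m(U)]$.

By Theorem 5.2(b) and Lemma 3(b), the SVM trained on $S$ misclassifies $x$ only in the following cases.

1. We have $x\in Z_1(S)$.
2. We have $x\le m(S)$, the set $S'$ is not mixed, and $h_\star(x)=1$. Then $x\in Z_0^\flat(S)$.
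3. We have $x\le m(S)$, the set $S'$ is mixed, and $h_\star(x)\,\mathbb E_rF_{r,S'}(x)\le0$.

In the third case, let $p$ be the probability over $r$ that $x\in\bigcup_{i<j}Z_{ij}(S')$. From (6) and $|F_{r,S'}|\le1$, we get $(1-p)/6-p\le0$, so $p\ge1/7$. Consequently,
$$
\operatorname{err}(f_w)\le Q(Z_1(S))+Q(Z_0^\flat(S))+7\sum_{i<j}\mathbb E_r\,Q(Z_{ij}^\flat(S)).
$$
By the inequalities of Minkowski and Jensen, and by Lemmas 4 and 5, the right side has $L^q$ norm at most $C(d+q)/n$. Markov's inequality with $q=\lceil\ln(1/\delta)\rceil$ gives (3). ∎

### 10.8 Proof for Theorem 7.1

Put $a_g:=\sqrt{\mu_g}\,w_g$ and $t:=\eta w_0$. Then
$$
f_w=\sum_ga_gg+2\|a\|_1-t,\qquad
\frac\lambda2\|w\|^2=\frac\varepsilon{2B}\big(t^2+\eta^2|\mathcal G|\,\|a\|_2^2\big).
$$
Let $f^*=\sum_ga^*_gg$ attain the minimum in the theorem. It is the score of the pair $(a^*,2\|a^*\|_1)$, whose penalty is at most $\frac52B\varepsilon$. Writing $\hat L$ for the empirical hinge loss, the solution $(a,t)$ of (1) satisfies
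$$
\hat L(f_w)+\frac{\varepsilon t^2}{2B}\le\hat L(f^*)+\frac52B\varepsilon.\tag{12}
$$

For integers $j\ge1$, let
$$
\mathcal F_j:=\Big\{\sum_ga'_gg+b:\ \|a'\|_1\le j,\ |b|\le2j\Big\}.
$$
Its Rademacher complexity is at most $j(\mathfrak R_n+2/\sqrt n)$. The hinge loss of a clipped score is $1$-Lipschitz in the score and lies in $[0,2]$. For such a loss, the standard Rademacher bound [24] says that, with probability at least $1-\delta'$, the expected loss exceeds the empirical loss by at most twice the Rademacher complexity plus $\sqrt{2\ln(1/\delta')/n}$, uniformly over the class. We apply it with $\delta'=2^{-j-1}\delta$. With probability at least $1-\delta/2$,
$$
L(\operatorname{clip}f)\le\hat L(\operatorname{clip}f)+C_1j\varepsilon\qquad\text{for all }j\ge1\text{ and }f\in\mathcal F_j,
$$
where $C_1$ is an absolute constant.

Take $j=\lceil t\rceil+1\le t+2$. If $\|a\|_1\le j$, then $f_w\in\mathcal F_j$. Otherwise $f_w\ge\|a\|_1-t\ge1$ everywhere, so $\operatorname{clip}f_w$ is the constant $1$, which belongs to $\mathcal F_j$. In both cases, (12) and $\hat L(\operatorname{clip}f_w)\le\hat L(f_w)$ give
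$$
L(\operatorname{clip}f_w)\le\hat L(f^*)+\frac52B\varepsilon+C_1(t+2)\varepsilon-\frac{\varepsilon t^2}{2B}\le\hat L(f^*)+CB\varepsilon .
$$
Finally, Hoeffding's inequality gives $\hat L(f^*)\le L(f^*)+(1+B)\varepsilon$ with probability at least $1-\delta/2$. ∎

### 10.9 Proof for Theorem 8.1

Warren's theorem [26] states that $\ell$ real polynomials of degree at most $2$ in $v\le\ell$ variables have at most $(8e\ell/v)^v$ sign patterns without zeros. The entries of an $N\times N$ matrix of rank at most $N/128$ are quadratic polynomials in the $v=N^2/64$ entries of its two factors. Such matrices therefore have at most $(512e)^{N^2/64}<2^{0.17N^2}$ sign patterns without zeros.

A Hamming ball of radius $N^2/4$ contains fewer than $2^{0.82N^2}$ sign matrices. Hence some sign matrix $H$ differs from each of these patterns in more than $N^2/4$ entries. It follows that every real matrix $F$ of rank at most $N/128$ has $H_{hx}F_{hx}\le0$ in more than $N^2/4$ entries, since a small perturbation of the factors of $F$ removes its zeros and keeps its other signs. Let the class consist of the rows of $H$.

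Fix the feature map and the inputs $x_1,\dots,x_n$, and let $\phi^{\mathrm{free}}$ be the unconstrained part of $\phi$. Projecting the unconstrained part of $w$ onto the span of the vectors $\phi^{\mathrm{free}}(x_i)$ keeps all training scores and does not increase the norm. By uniqueness, the learned score lies in the span of the $\kappa$ constrained features and the $n$ functions $\langle\phi^{\mathrm{free}}(x_i),\phi^{\mathrm{free}}(\cdot)\rangle$.

This space does not depend on the labels. The scores learned for the $N$ rows of $H$ thus form a matrix of rank at most $n+\kappa\le N/128$, and their average error exceeds $1/4$. Taking the expectation over the feature map and the inputs, some row has expected error greater than $1/4$. ∎
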